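# An entropic birthday inequality for sparsely-sampled discrete data

Claude

*Autonomous unpublished manuscript*

***Abstract*— Suppose that a distribution $p$, on any finite number of bins, has Shannon entropy at most $\log k$. Must $N$ samples from $p$ show at least as many coincidences as $N$ samples from the uniform distribution on $k$ bins? We prove that they must when $N\le 2k/(2+\log k)$, in the sense of a coupling valid at every time up to $N$. This threshold is asymptotically sharp. For Rényi entropy of order $\alpha$, the threshold is asymptotic to $x_\alpha k$ when $0<\alpha<1$ and to $c_\alpha k^{1/\alpha}$ when $1<\alpha<2$, with explicit constants. The main tool is that, for $N\le k$, the whole coupling exists as soon as the two probabilities of seeing no coincidence are correctly ordered. It follows that, up to these sample sizes, counting coincidences is an exactly minimax test of uniformity on $m>k$ bins, at every level, against Kullback–Leibler or Rényi divergence at least $\log(m/k)$. Hellinger alternatives are a special case.**

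***Index Terms*— Birthday problem, entropy, stochastic ordering, minimax testing.**

## Introduction

Draw i.i.d. samples from a distribution $p$ on finitely many bins. Let $D_n$ be the number of distinct bins among the first $n$ samples, so that $n-D_n$ counts coincidences, and put $B_N(p)=P_p(D_N=N)$. With $u_k$ uniform on $k$ bins, the birthday inequality says that

$$B_N(p)\le B_N(u_k)\tag{1}$$

if $p$ has at most $k$ bins. Does (1) survive if we bound only the *entropy* of $p$ by $\log k$? We treat the Rényi entropies

$$R_\alpha(p)=\frac1{1-\alpha}\log\sum_i p_i^\alpha,\qquad R_1(p)=-\sum_ip_i\log p_i,$$

with natural logarithms. The question arises when coincidences are used to test, on $m>k$ bins,

$$H_0:p=u_m\qquad\text{against}\qquad H_A:R_\alpha(p)\le\log k .$$

The alternative says that the Rényi divergence from uniform is at least $\log(m/k)$. This is Kullback–Leibler divergence for $\alpha=1$. For $\alpha=1/2$ it says that the squared Hellinger distance $1-\sum_i\sqrt{p_i/m}$ is at least $1-\sqrt{k/m}$.

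The classical inequality (Bloom, 1973; Munford, 1977; Clevenson and Watkins, 1991) extends by majorization to the whole law of $D_N$ (Wong and Yue, 1973). An entropy bound, however, does not force $p$ to majorize $u_k$. Bellare and Kohno (2004) and Wiener (2005) estimate birthday probabilities through $\sum_ip_i^2$, and Harremoës and Topsøe (2001) relate that sum exactly to entropy, which covers $N=2$.

Paninski (2008) quantified the birthday inequality in the mean, and deduced that a coincidence-based test attains the optimal sample size $\sqrt m/\epsilon^2$ for $L_1$ separation $\epsilon$ in the sparse regime. Later work found the optimal dependence on the error probability (Diakonikolas et al., 2018), the optimal error exponents for $N=o(m)$ and various divergences (Huang and Meyn, 2013), and sharp constants for vanishing separation (Gupta and Price, 2022; Kipnis, 2026). These optimality results are asymptotic or hold up to constant factors.

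Let $N_\alpha(k)$ be the largest $N$ for which (1) holds for every $p$ with $R_\alpha(p)\le\log k$. We prove that, for fixed $\alpha$ and $k\to\infty$,

$$N_\alpha(k)\sim\nu_\alpha(k):=\begin{cases}x_\alpha k,&0<\alpha<1,\\ 2k/\log k,&\alpha=1,\\ c_\alpha k^{1/\alpha},&1<\alpha<2.\end{cases}$$

Here $x_\alpha\in(0,1)$ solves $1-x=e^{-x/\alpha}$, so that $x_{1/2}\approx0.797$, and

$$c_\alpha=\min_{0<\theta\le1}\frac{2\theta^{1/\alpha}}{1-(1-\theta)^{1/(\alpha-1)}} .$$

For $\alpha\le1$ the sufficient conditions are nonasymptotic. For instance, if birthdays have Shannon entropy at most $\log365$, then any group of up to 92 people is at least as likely to contain a match as under the uniform calendar.

We also show that, for any $p$ and any $N\le k$, the single inequality (1) orders the entire processes $(D_n)_{n\le N}$. Together these results identify an exactly minimax test of $H_0$ against $H_A$, with its power in closed form, for every $N\le N_\alpha(k)$.

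*Notation.* We write $e_r$ for the elementary symmetric polynomials (zero for $r<0$), so that $B_N=N!\,e_N$. The vector $p$ with entry $i$ deleted is $p\setminus i$. For real $\kappa$ we put $b_N(\kappa)=\prod_{j<N}(1-j/\kappa)$; thus $B_N(u_k)=b_N(k)$. Falling factorials are $(k)_d$. A distribution is *flat* if it is uniform on its support. We use Newton's inequality in the form $e_r^2\ge e_{r-1}e_{r+1}$.

## Comparison bound

Let $p$ have $s$ bins of positive mass. For $0\le j\le s$ define

$$h_j=B_{j+1}(p)/B_j(p),$$

the chance that the next sample is new, given that the first $j$ were distinct. Under $u_k$ this is $1-j/k$.

**Lemma 1.** *The ratio $(1-h_j)/j$ is nonincreasing for $1\le j\le s$.*

*Proof:* By symmetry, $(1-h_j)/j$ is the mean mass of the first sample's bin, given that the first $j$ samples are distinct. Under this conditioning the first sample falls in bin $i$ with probability proportional to $p_i\,e_{j-1}(p\setminus i)$. Passing from $j$ to $j+1$ multiplies these weights by $e_j(p\setminus i)/e_{j-1}(p\setminus i)$.

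With $E_r=e_r(p\setminus\{i,l\})$ we have

$$e_j(p\setminus i)\,e_{j-1}(p\setminus l)-e_j(p\setminus l)\,e_{j-1}(p\setminus i)=(p_l-p_i)(E_{j-1}^2-E_jE_{j-2}).$$

By Newton's inequality the multiplier is therefore a nonincreasing function of $p_i$. Such a reweighting cannot increase the mean of $p_i$. □

Next, earlier coincidences can only make a new bin less likely.

**Lemma 2.** *On the event $D_n=j$,*

$$P_p(D_{n+1}=j+1\mid D_1,\dots,D_n)\le h_j.$$

*Proof:* Label the bins in increasing order of mass, and write each $j$-set $A$ of bins as an increasing tuple. These tuples form a distributive lattice under coordinatewise minimum and maximum. The probability measure $\mu(A)\propto\prod_{i\in A}p_i$ satisfies

$$\mu(A\vee A')\,\mu(A\wedge A')=\mu(A)\,\mu(A').$$

Increasing functions are thus nonnegatively correlated under $\mu$, by the FKG inequality (Fortuin et al., 1971).

Given $D_1,\dots,D_n$, the set of observed bins has law proportional to $\mu(A)G(A)$. Here $G(A)$ is one fixed polynomial with nonnegative coefficients, evaluated at $(p_i)_{i\in A}$. Both $G(A)$ and $p(A)=\sum_{i\in A}p_i$ are increasing on the lattice. So the conditional mean of $p(A)$ is at least $E_\mu\,p(A)=1-h_j$. □

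A *birth chain* with probabilities $(g_j)$ starts at $0$. From state $j$ it moves to $j+1$ with probability $g_j$, and otherwise stays.

**Lemma 3.** *Let $g_j,h_j\in(0,1]$ and $\sigma_j=\log(h_j/g_j)$ for $0\le j<N$. Suppose that $\sum_{j<N}\sigma_j\le0$, and that $\sigma_{j+1}\ge\sigma_j$ whenever $\sigma_j>0$ and $j+1<N$. Then the two birth chains can be coupled so that the $h$-chain never exceeds the $g$-chain up to time $N$.*

*Proof:* Two laws on a finite partially ordered set admit an ordered coupling if the means of all increasing functions are ordered (Strassen, 1965). So let $F$ be an increasing function of the path up to time $N$. Run the chain with probabilities $g_je^{t\sigma_j}$, $0\le t\le1$. We show that $EF$ is nonincreasing in $t$.

Regard $F$ as a function of the holding times $\tau_0,\dots,\tau_{N-1}$, which are independent and geometric on $\{1,2,\dots\}$. Let $\Delta_j$ be the decrease in $F$ when $\tau_j$ is increased by one, and put $\Delta_N=0$. An earlier pause gives a lower path, so $\Delta_0\ge\Delta_1\ge\dots\ge\Delta_N$.

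For a geometric variable $\tau$ with success probability $g$, differentiating

$$Ef(\tau)=f(1)-\sum_{r\ge1}(1-g)^r[f(r)-f(r+1)]$$

gives $g\,\frac{d}{dg}Ef(\tau)=E\big[\tau\,(f(\tau)-f(\tau+1))\big]$. Hence

$$\frac{d}{dt}EF=E\sum_{j<N}\sigma_j\tau_j\Delta_j=E\sum_{d=1}^N(\Delta_{d-1}-\Delta_d)\sum_{j<d}\sigma_j\tau_j .$$

If $\sum_{j<d}\tau_j>N$, then $\Delta_{d-1}=\Delta_d=0$. It remains to show that $\sum_{j<d}\sigma_j\tau_j\le0$ when $\sum_{j<d}\tau_j\le N$.

If $\sigma_{d-1}\le0$, then every earlier $\sigma_j$ is also nonpositive, and we are done. Otherwise $\sigma_j\le\sigma_{d-1}\le\sigma_l$ for $j<d\le l<N$. Since each $\tau_j\ge1$,

$$\sum_{j<d}\sigma_j\tau_j\le\sum_{j<d}\sigma_j+(N-d)\sigma_{d-1}\le\sum_{j<N}\sigma_j\le0 .\qquad\square$$

**Theorem 4.** *For any $p$ and any $N\le k$, the following are equivalent.*

1. *$B_N(p)\le B_N(u_k)$.*
2. *$P_p(D_N\ge d)\le P_{u_k}(D_N\ge d)$ for every $d$.*
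3. *Samples from $p$ and from $u_k$ can be coupled so that, for all $n\le N$ simultaneously, $D_n$ is no larger for the $p$-sample.*

*Proof:* Clearly 3 implies 2, and 2 implies 1. Assume 1. Under $u_k$, the process $D_n$ is the birth chain with $g_j=1-j/k$. By Lemma 2 we may couple the process under $p$, step by step, to lie below the birth chain with probabilities $h_j$. So it suffices to compare the two chains.

If $s<N$, then $h_s=0$, and Lemma 1 gives $(1-h_j)/j\ge1/s>1/k$. Thus $h_j\le g_j$ for all $j\le s$, and a step-by-step coupling again works.

If $s\ge N$, then $h_j>0$ for $j<N$. We have $\sigma_0=0$ and $\sum_{j<N}\sigma_j=\log[B_N(p)/b_N(k)]\le0$. For $j\ge1$,

$$\frac{h_j}{g_j}-1=\frac{j}{1-j/k}\left(\frac1k-\frac{1-h_j}{j}\right).\tag{2}$$

Both factors are nondecreasing in $j$ and the first is positive. So Lemma 3 applies. □

Klenke and Mattner (2010) showed that the extreme tails decide stochastic ordering within several classical parametric families. Theorem 4 is a statement of that kind with $p$ arbitrary. In particular, if (1) holds at some $N\le k$, then it holds at all smaller $N$.

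## Upper bound

We now bound $B_N(p)$ from above under an entropy constraint. The only distributions that need checking are the *spikes*

$$p^{M,y}=\frac{(y,1,\dots,1)}{M+y},$$

with $M$ ones and $y\ge1$. Spikes also appear as extremes in Harremoës and Topsøe (2001). The idea of writing entropy as a concave function of elementary symmetric polynomials is from Jozsa and Mitchison (2015).

**Lemma 5.** *Let $0<\alpha<2$ and $2\le N\le k$. If (1) fails for some $p$ with $R_\alpha(p)\le\log k$, then it fails for a spike with $M\ge k$, $y>1$ and $R_\alpha(p^{M,y})=\log k$.*

*Proof:* Define

$$\phi(v)=\int_0^\infty\big[\log(1+vt)-v\log(1+t)\big]\,t^{-1-\alpha}dt,\qquad K(a,b)=\int_0^\infty\frac{t^{1-\alpha}\,dt}{(1+at)(1+bt)} .$$

Then $\phi(0)=\phi(1)=0$ and $\phi''(v)=-K(v,v)=-Cv^{\alpha-2}$ with $C>0$. So $\phi(v)$ is a positive multiple of $(v^\alpha-v)/(1-\alpha)$, or of $-v\log v$ if $\alpha=1$. Hence $\Phi(p)=\sum_i\phi(p_i)$ is a strictly increasing function of $R_\alpha(p)$. Note also that $\phi'(a)-\phi'(b)=-(a-b)K(a,b)$.

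On the bins of the given counterexample, let $p$ maximize $e_N$ subject to $\Phi(p)\le\Phi(u_k)$. Discard its empty bins.

1) *The constraint is tight at every maximizer.* By the classical birthday inequality, $p$ has more than $k$ bins. By the constraint it is therefore not flat. Moving two unequal entries slightly closer together strictly increases $e_N$, so the constraint can have no slack.

2) *The entries take only two values.* Suppose that three entries are distinct, and vary them with their sum $s_1$ fixed. Their elementary symmetric polynomials $(s_2,s_3)$ are local coordinates, in which $e_N$ is affine. The function $\Phi$ is strictly concave in these coordinates, because it depends on them through

$$\log(1+s_1t+s_2t^2+s_3t^3)$$

under the integral. Take a short segment centred at $p$ on which $e_N$ is constant. At one of its ends $\Phi$ is smaller than at $p$, contradicting step 1.

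3) *One of the two values occurs only once.* Suppose that $a\ne b$ both occur at least twice. Let $Q(v,v')$ be $e_{N-2}$ of $p$ with one entry $v$ and another entry $v'$ deleted.

The gradient of $\Phi$ is not constant across bins, so there is a Lagrange multiplier $\lambda$ for the constraint. Subtracting the first-order conditions at $a$ and at $b$ gives $Q(a,b)=\lambda K(a,b)$, whence $\lambda>0$.

Now raise one copy of $a$ and lower another by the same amount. This direction is tangent to both constraints, and the second-order condition gives $Q(a,a)\ge\lambda K(a,a)$. Likewise $Q(b,b)\ge\lambda K(b,b)$. The Cauchy–Schwarz inequality $K(a,b)^2<K(a,a)K(b,b)$ is strict, so

$$Q(a,b)^2<Q(a,a)\,Q(b,b).$$

But if $E_r$ denotes $e_r$ of $p$ with $a,a,b,b$ deleted, then

$$Q(a,b)^2-Q(a,a)Q(b,b)=(a-b)^2(E_{N-3}^2-E_{N-2}E_{N-4})\ge0,$$

a contradiction.

4) Thus $p=(y,1,\dots,1)/(M+y)$ with $M\ge k$ and $y\ne1$. If $y<1$, then $R_\alpha(p)\ge-\log\max_ip_i>\log k$. So $y>1$. □

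We compare a spike with the uniform distribution by letting the spike grow. Fix $M\ge k\ge N\ge2$ and put

$$w=\frac{y}{M+y},\qquad \kappa=e^{R_\alpha(p^{M,y})},\qquad z=\kappa w,\qquad T=\sum_{j<N}\frac{j}{\kappa-j}.$$

Also put $\ell(z)=\frac{\alpha}{1-\alpha}(1-z^{\alpha-1})$, or $\ell(z)=\log z$ if $\alpha=1$. For $y>1$ we have $1/w<\kappa\le M+1$, so

$$1<z<\kappa,\qquad z\le y.$$

**Lemma 6.** *The function $\kappa(y)$ is strictly decreasing. If $\kappa(y_0)=k$ and*

$$\frac{T\,\ell(z)}{N(N-1)}\left[N-1+\frac{\kappa}{z-1}\right]\le1\qquad\text{for all }1<y<y_0,\tag{3}$$

*then $B_N(p^{M,y_0})\le b_N(k)$.*

*Proof:* According as the heavy bin is used or not,

$$B_N(p^{M,y})=\frac{(M)_N+Ny\,(M)_{N-1}}{(M+y)^N}=b_N(M)(1-w)^N\left(1+\frac{Ny}{M-N+1}\right).\tag{4}$$

Differentiation gives

$$\frac{d\log B_N}{dy}=-\frac{N(N-1)}{M+y}\left[N+\frac{M+1}{y-1}\right]^{-1},\qquad \frac{d\log\kappa}{dy}=-\frac{\ell(z)}{M+y},\qquad \frac{d\log b_N(\kappa)}{d\log\kappa}=T.$$

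For the middle formula, use $z^{1-\alpha}=y^{1-\alpha}(M+y^\alpha)/(M+y)$ if $\alpha\neq1$, and $z=y^{1-w}$ if $\alpha=1$. Since $1<z\le y$,

$$N+\frac{M+1}{y-1}=N-1+\frac{\kappa}{z}\cdot\frac{y}{y-1}\le N-1+\frac{\kappa}{z-1}.$$

So (3) makes $B_N(p^{M,y})/b_N(\kappa)$ nonincreasing on $[1,y_0]$. At $y=1$ this ratio equals one. □

We need two bounds on $T$. Let

$$\gamma(x)=\sum_{r\ge1}\frac{x^r}{r+1}=\frac{-\log(1-x)}{x}-1 .$$

For $N<\kappa$,

$$T\le\frac{N(N-1)}{2(\kappa-N+1)}\qquad\text{and}\qquad T\le(N-1)\,\gamma(N/\kappa).\tag{5}$$

The first is immediate. For the second, expand $T=\sum_{r\ge1}\sum_{j<N}(j/\kappa)^r$ and use $(r+1)\sum_{j<N}j^r\le(N-1)N^r$. The latter follows by induction on $N$ from $(N+r)N^r\le N(N+1)^r$.

**Theorem 7.** *Let $R_\alpha(p)\le\log k$. Then all three statements of Theorem 4 hold in each of the following cases.*

*(a) $0<\alpha<1$ and $N\le x_\alpha k$.*

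*(b) $\alpha=1$ and $N\le 2k/(2+\log k)$.*

*(c) $1<\alpha<2$ and $N\le ck^{1/\alpha}$, where $0<c<c_\alpha$ and $k$ is sufficiently large in terms of $\alpha$ and $c$.*

*Proof:* We may assume $N\ge2$. By Theorem 4 and Lemma 5, it suffices to prove (1) for spikes with $M\ge k$ and entropy $\log k$. Along the path in Lemma 6 we have $\kappa\ge k$.

(a) Write $\beta=1-\alpha$ and $\xi=N/\kappa\le x_\alpha$. The definition of $x_\alpha$ says that $\gamma(x_\alpha)=\beta/\alpha$. Both $\gamma(x)$ and $\gamma(x)/x$ are increasing. By (5), the left side of (3) is at most

$$\ell(z)\left[\gamma(\xi)+\frac{\gamma(\xi)}{\xi(z-1)}\right]\le(1-z^{-\beta})\left[1+\frac1{x_\alpha(z-1)}\right].$$

Since $\gamma(\beta)\le\beta/(1-\beta)=\gamma(x_\alpha)$, we have $x_\alpha\ge\beta$. Hence $x_\alpha(z-1)\ge\beta(z-1)\ge z^\beta-1$, and the right side is at most one.

(b) The function $2\kappa/(2+\log\kappa)$ is increasing, so $N\le2\kappa/(2+\log\kappa)$. Equivalently, $N\log\kappa\le2(\kappa-N)$. With $v=\log z\in(0,\log\kappa)$, the left side of (3) is at most

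$$\frac{1}{2(\kappa-N+1)}\left[(N-1)v+\frac{\kappa v}{e^v-1}\right].$$

This is convex in $v$, so we need only check the endpoints. At $v=\log\kappa$ the bracket is

$$N\log\kappa+\frac{\log\kappa}{\kappa-1}\le2(\kappa-N)+1,$$

as required. As $v\to0$ the bracket tends to $\kappa$, and we need $N-1\le\kappa/2$. This holds because

$$N-\frac\kappa2\le\frac{\kappa(2-\log\kappa)}{2(2+\log\kappa)}\le\frac e4<1 .$$

(c) It is enough to take $N=\lfloor ck^{1/\alpha}\rfloor$. Suppose that spikes of entropy $\log k$ violate (1) for a sequence $k\to\infty$. Put $\theta=w^\alpha k^{\alpha-1}$. The entropy equation $w^\alpha+(1-w)^\alpha M^{1-\alpha}=k^{1-\alpha}$ gives $0<\theta<1$ and

$$w=\theta^{1/\alpha}k^{1/\alpha-1}\to0,\qquad \frac kM=\left[\frac{1-\theta}{(1-w)^\alpha}\right]^{1/(\alpha-1)}.$$

Pass to a subsequence with $\theta\to\theta_0\in[0,1]$. The last factor in (4) has logarithm $O(\log k)$. Also $\log b_N(\kappa)\sim-N^2/2\kappa$, uniformly for $\kappa\ge k$. Therefore

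$$\log\frac{B_N(p^{M,y})}{b_N(k)}=k^{2/\alpha-1}\left[\frac{c^2}2\Big(1-(1-\theta_0)^{1/(\alpha-1)}\Big)-c\,\theta_0^{1/\alpha}+o(1)\right].\tag{6}$$

If $\theta_0>0$, this is eventually negative because $c<c_\alpha$, a contradiction.

If $\theta_0=0$, then $M\sim k$. Uniformly along the path in Lemma 6, we then have $\kappa\sim k$ and $z=o(k^{1/\alpha})$. So $N\ell(z)/\kappa\to0$. By concavity, $\ell(z)\le\alpha(z-1)$. The first bound in (5) now shows that the left side of (3) is at most $\alpha/2+o(1)<1$. Lemma 6 gives a contradiction. □

## Lower bound

Beyond these sample sizes, one heavy bin saves enough entropy to spread the remaining mass over more bins, and the inequality fails.

**Theorem 8.** *Fix $0<\alpha<2$ and $\eta>0$. For all sufficiently large $k$ and all $N$ with $(1+\eta)\nu_\alpha(k)\le N\le k$, there is a distribution $p$ with $R_\alpha(p)\le\log k$ and*

$$B_N(p)>k^5B_N(u_k).$$

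*If $\alpha\le1$, then $p$ can be chosen on at most $(1+\eta)k$ bins. Consequently $N_\alpha(k)\sim\nu_\alpha(k)$.*

*Proof:* We may take $\eta$ small. By (2) and Lemma 1, once $B_N(p)/b_N(k)$ exceeds one it keeps increasing for $N\le k$. So we need only consider $N=\lceil(1+\eta)\nu_\alpha(k)\rceil$.

Give one bin mass $w$, and spread the rest evenly over the largest number $M$ of further bins allowed by the entropy bound. Then $B_N(p)\ge(1-w)^Nb_N(M)$.

1) For $\alpha<1$, fix a small $w$ and let $\xi=(1+\eta)x_\alpha<1$. We have $M/k\to(1-w)^{-\alpha/(1-\alpha)}$. By Riemann sums,

$$\liminf\frac1k\log\frac{B_N(p)}{b_N(k)}\ge\xi\log(1-w)+\int_0^\xi\log\frac{1-t(1-w)^{\alpha/(1-\alpha)}}{1-t}\,dt .$$

The right side equals $w\xi\big[\gamma(\xi)/\gamma(x_\alpha)-1\big]+O(w^2)$, which is positive for small $w$.

2) For $\alpha=1$, let $c=2(1+\eta)$ and $w=t/\log k$, with $t>0$ small and fixed. Then $M/k\to e^t$, and

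$$\log\frac{B_N(p)}{b_N(k)}\ge\frac{k}{\log^2k}\left[\frac{c^2}{2}(1-e^{-t})-ct+o(1)\right].$$

The limit of the bracket is positive for small $t$, since $c>2$.

3) For $1<\alpha<2$, let $c=(1+\eta)c_\alpha$. Choose $\theta_0\in(0,1)$ for which the limit of the bracket in (6) is positive, and take $w=\theta_0^{1/\alpha}k^{1/\alpha-1}$. Then $k/M\to(1-\theta_0)^{1/(\alpha-1)}$, and (6) holds as before.

In each case the logarithm of the ratio grows faster than $\log k$. In the first two cases, taking $w$ or $t$ small ensures that $M+1\le(1+\eta)k$.

Finally, (1) fails for every $N>k$, since a distribution of small entropy may have $N$ bins. With Theorem 7, this gives $N_\alpha(k)\sim\nu_\alpha(k)$. □

The remaining orders are degenerate. Let $k\ge3$, and let $p$ be non-flat with $R_\alpha(p)=\log k$. If $\alpha>2$, then $\sum_ip_i^2<1/k$, so $N_\alpha(k)=1$. If $\alpha=2$, then $\sum_ip_i^3>1/k^2$. Since $B_3=1-3\sum_ip_i^2+2\sum_ip_i^3$, we get $N_2(k)=2$.

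## An exact test

We return to $H_0$ and $H_A$ on $m>k$ bins. The *coincidence test* of level $\delta\in(0,1)$ rejects if $D_N<d$, and rejects with probability $\rho$ if $D_N=d$. The constants $d$ and $\rho$ are chosen to give size $\delta$; they do not depend on $k$ or $\alpha$. A test is *minimax* if no test of size at most $\delta$ has larger minimum power over $H_A$.

**Theorem 9.** *Let $0<\alpha<2$, $k<m$ and $N\le N_\alpha(k)$; the conditions of Theorem 7 suffice. At every level the coincidence test is minimax, and its minimum power is its power against $u_k$. Every minimax test agrees with it when $D_N\neq d$. The least possible sum of size and worst-case type II error is*

$$\sum_{j=1}^N{N\brace j}\min\left\{\frac{(m)_j}{m^N},\ \frac{(k)_j}{k^N}\right\},$$

*where ${N\brace j}$ denotes a Stirling number of the second kind.*

*Proof:* Use the familiar prior that makes $p$ uniform on a uniformly random $k$-subset of the bins. It is supported on $H_A$, and the likelihood ratio of the mixture to the null is

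$$\Lambda(D_N)=\frac{(k)_{D_N}}{(m)_{D_N}}\left(\frac mk\right)^N .$$

This is strictly decreasing on $1\le D_N\le N$. By the Neyman–Pearson lemma, the coincidence test is most powerful against the mixture, and any equally powerful test agrees with it when $D_N\ne d$. Its power against the mixture is its power against $u_k$.

No test has minimum power greater than its power against the mixture. By Theorem 4, the coincidence test has at least its $u_k$-power against every $p\in H_A$. So it is minimax, and every minimax test is most powerful against the mixture.

For the last statement, threshold $\Lambda$ at one and use $P_{u_k}(D_N=j)={N\brace j}(k)_j/k^N$. □

We note several consequences.

*Error exponents.* Let $0<\alpha<1$, $k/m\to a\in(0,1)$ and $N/m\to r\in(0,ax_\alpha)$. At any fixed level, the optimal worst-case type II error $\beta_m$ satisfies

$$\frac1m\log\beta_m\to r\log\frac1a+\int_0^{1-e^{-r}}\log\frac{a-t}{1-t}\,dt .$$

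Indeed, $D_N/m\to1-e^{-r}$ in probability under $H_0$, so $d/m$ has the same limit. Also $\beta_m$ is the null expectation of $\Lambda(D_N)$ times the acceptance probability. For any small fixed $t>0$, it therefore lies between $(1-\delta-o(1))\Lambda(d+\lceil tm\rceil)$ and $\Lambda(d)$, and the limit follows by Riemann sums. Here the separation is fixed and $N$ is proportional to $m$, a regime outside the sharp results cited in the introduction.

*Singletons.* Paninski's statistic is the number of bins with exactly one sample. It takes the same value on a sample with two double bins as on a sample with one quadruple bin, the other samples being singletons. So if $4\le N\le N_\alpha(k)$, no test based on that statistic alone is minimax at level $P_{u_m}(D_N\le N-3)$.

*$L_1$ alternatives.* If $\sum_i|p_i-1/m|\ge\epsilon$, then $\sum_i\sqrt{p_i/m}\le(1-\epsilon^2/4)^{1/2}$. The power guarantee of Theorem 9 thus covers such $p$, with $\alpha=1/2$ and $k=\lceil m(1-\epsilon^2/4)\rceil$. We do not claim optimality for the $L_1$ class.

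*Certifying entropy.* Coincidences have long been used to estimate entropy (Ma, 1981; Nemenman et al., 2004). If $N\le2k/(2+\log k)$ and $j$ distinct values are observed, then $P_{u_k}(D_N\ge j)$ is a valid $p$-value for the hypothesis $R_1(p)\le\log k$. This holds on any finite alphabet, whose size need not be known.

Finally, for $\alpha\le1$ and fixed separation, the range of $N$ in Theorem 9 cannot be substantially enlarged. The level exhibited below is close to one; we do not determine the threshold for a single fixed level.

**Theorem 10.** *Fix $0<\alpha\le1$ and $\eta>0$. If $k$ is sufficiently large, $m\ge(1+\eta)k$ and $(1+\eta)\nu_\alpha(k)\le N\le k$, then the coincidence test with $d=N-2$ and $\rho=1/2$ is not minimax at its level.*

*Proof:* A flat member of $H_A$ has at most $k$ bins. Since ${N\brace N-j}\le N^{2j}$, it is accepted with probability at most

$$P_{u_k}(D_N\ge N-2)\le(1+N^2+N^4)\,b_N(k)\le k^5b_N(k).$$

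By Theorem 8, some member of $H_A$ is accepted with larger probability. So every worst-case alternative is non-flat, and has at least $N-2$ bins.

The event $D_N=N-2$ splits into the event $A$ of two double bins and the event $A'$ of one triple bin. For a small $t>0$, raise the acceptance probability by $t/P_{u_m}(A)$ on $A$, and lower it by $t/P_{u_m}(A')$ on $A'$. The size is unchanged. Under $p$, the probability of acceptance changes by

$$-\frac{t\,m^N}{2\,(m)_{N-2}}\sum_{i_1,\dots,i_{N-2}\text{ distinct}}(p_{i_1}-p_{i_2})^2\,p_{i_1}\cdots p_{i_{N-2}} .$$

This is never positive, and it is negative at every worst-case alternative. As $H_A$ is compact, the minimum power strictly increases. □
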